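# Provable Barriers to Gaussian Mixture Variational Inference for Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with a single Gaussian is well understood for smooth, strongly log-concave targets: the objective has no spurious local minima and can be minimized in polynomial time. It has remained open whether these guarantees extend to Gaussian mixtures, possibly with the help of many extra components. We show that neither does, even when the condition number of the target is arbitrarily close to one. On the computational side, matching the best two-component mixture to inverse-polynomial accuracy is NP-hard under randomized reductions, even if the algorithm may output any polynomial number of components. The underlying gap holds up to nearly exponential width, which is essentially tight. On the landscape side, in every dimension $d\ge2$ we give one target that has a spurious local minimum at every width, with weights, means and full covariances all trained. These minima are worse than a two-component mixture by a margin independent of the width.

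## 1 Introduction

Variational inference (VI) replaces an intractable distribution $\nu\propto e^{-V}$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|\nu)$ (Blei et al., 2017). For the Gaussian family, its optimization theory is mature. If $V$ is strongly convex and smooth, the objective is convex in the mean and Cholesky factor (Challis and Barber, 2013). Stochastic gradient methods then reach accuracy $\epsilon$ in time polynomial in the dimension, the condition number and $1/\epsilon$ (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023).

One Gaussian cannot represent skewness or non-Gaussian tails, even for a unimodal target. The standard remedy is a mixture of Gaussians, trained jointly or one component at a time (Gershman et al., 2012; Miller et al., 2017). Here the theory is much weaker. Lambert et al. (2022) extend their gradient flow to mixtures, but show that the convexity behind their guarantee is lost. Huix et al. (2024) prove that, for fixed variances and weights, gradient descent drives the gradient to zero. Neither result says whether a good mixture can be found. There is some reason for optimism, since the objective is convex in the mixing measure and extra components provably help in likelihood-based fitting (Zhou et al., 2025). This raises the following question:

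> *For log-concave targets, do the guarantees of Gaussian VI extend to mixtures, at least with overparameterization?*

We answer it in the negative, for both polynomial-time solvability and the absence of spurious minima. All of our counterexamples satisfy $(1-\eta)I\preceq\nabla^2V\preceq(1+\eta)I$ for an arbitrarily small constant $\eta>0$. Multimodality, slow mixing and poor conditioning therefore play no role.

We make two contributions.

• **Computational barrier**: It is NP-hard to distinguish targets where a second component helps from targets where a nearly exponential number of components barely helps (Theorem 4.1). Hence no polynomial-time algorithm that outputs a Gaussian mixture can compete with the best two-component mixture, unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Corollary 4.2). For very wide mixtures, the improvement over one Gaussian is hard to approximate within an additive error nearly linear in $d$ (Theorem 4.3).

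• **Landscape barrier**: For a class of product targets, spending every component on a single coordinate is locally optimal, however many components there are (Theorem 5.2). This gives an explicit target with local minima of error $\Omega(d)$ at every width, although the optimal error tends to zero (Corollary 5.3).

**Notations**: We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_{\rm F}$ for the operator and Frobenius norms. We set $A:\nabla^2=\sum_{i,j}A_{ij}\partial_i\partial_j$. The standard Gaussian is $\gamma$, and distributions are identified with their densities. Asymptotic notation may hide dependence on the fixed constants $\eta$ and $\alpha$.

## 2 Related Work

On the algorithmic side, mixture approximations go back to Jaakkola and Jordan (1998), who observed that $K$ components improve the objective by at most $\log K$. Boosting methods have convergence rates, provided that a nonconvex subproblem for the next component is solved (Locatello et al., 2018; Campbell and Li, 2019). The closest works to ours study joint optimization. Lambert et al. (2022) derive a Wasserstein gradient flow for Gaussian mixtures and show, in their Appendix G, that the objective lacks geodesic convexity. Huix et al. (2024) prove a descent lemma and an approximation bound for fixed-variance mixtures. Petit-Talamon et al. (2025) develop algorithms for isotropic components. Lack of convexity alone implies neither hardness nor bad local minima, and we establish both.

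On the side of negative results, Soletskyi et al. (2024) analyze mode collapse in mixture VI, where the target is multimodal. For maximum likelihood, which uses the opposite direction of the KL divergence, Jin et al. (2016) construct bad local maxima and Tosh and Dasgupta (2018) prove NP-hardness. Those likelihood results concern clustered or discrete data and a prescribed number of components. Our targets are strongly log-concave, and our conclusions survive overparameterization.

Several of our tools are classical. The hardness of testing copositivity is due to Murty and Kabadi (1987), and we use its graph formulation (Motzkin and Straus, 1965; de Klerk and Pasechnik, 2002). That a small change of variance in many coordinates acts as a Gaussian shift is an instance of local asymptotic normality (van der Vaart, 1998). We need a quantitative version that covers all Gaussians. Embedding an optimum of a smaller model into a larger one and examining the new directions is a technique of Fukumizu and Amari (2000).

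## 3 Mixture Variational Inference and Target Regularity

In this section, we define the optimization problem and the class of targets.

**Gaussian mixture VI.** Let $\mathcal M_K$ be the set of mixtures
$$q=\sum_{k=1}^Kw_k\,\mathsf N(m_k,\Sigma_k),\qquad w_k>0,\quad \sum_kw_k=1,\quad \Sigma_k\succ0 .$$
We call $K$ the width. Components may repeat, so $\mathcal M_K\subset\mathcal M_{K+1}$. Local minimality always refers to the parameters $(w_k,m_k,\Sigma_k)_{k\le K}$. Define
$$\mathtt{OPT}_K=\inf_{q\in\mathcal M_K}\mathrm{KL}(q\|\nu),\qquad \mathtt{Gain}_K=\mathtt{OPT}_1-\mathtt{OPT}_K .$$
A superscript "eq" means that the weights are fixed at $1/K$.

For $q=\sum_kw_k\varphi_k$ and any distribution $\rho$, the bound $\varphi_k\le q/w_k$ gives the inequality of Jaakkola and Jordan (1998):
$$\sum_kw_k\mathrm{KL}(\varphi_k\|\rho)=\mathrm{KL}(q\|\rho)+\sum_kw_k\mathrm{KL}(\varphi_k\|q)\le \mathrm{KL}(q\|\rho)+\log K. \tag{1}$$

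**Target regularity.** We work within the class for which Gaussian VI is known to be tractable.

**Definition 3.1.** A potential $V\in C^\infty(\mathbb R^d)$ is *well-conditioned* if its derivatives grow at most polynomially and $\ell I\preceq\nabla^2V\preceq LI$ for some $0<\ell\le L$. Its condition number is $\kappa=L/\ell$. It is *$\eta$-nearly Gaussian* if one can take $\ell=1-\eta$ and $L=1+\eta$.

Exponentially wide mixtures approximate every such target.

**Proposition 3.2.** Let $V$ be well-conditioned and $\epsilon\in(0,1]$. If $K\ge4\epsilon^{-2}(8\kappa d/\epsilon)^{d/2}$, then $\mathtt{OPT}_K\le\mathtt{OPT}^{\rm eq}_K\le\epsilon$.

The proof, in Appendix C, is a standard soft-covering argument (Hayashi, 2006). It places narrow Gaussians at independent samples from $\nu$. We use this proposition only as a benchmark.

## 4 Computational Barrier: Wide Mixtures Cannot Efficiently Match Two Gaussians

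We reduce from the NP-complete problem Independent Set (Karp, 1972): given a graph on $n$ vertices and an integer $2\le r\le n$, decide whether $r$ vertices are pairwise nonadjacent. Our potentials are explicit formulas. Their values, gradients and Hessians can be evaluated in polynomial time.

**Theorem 4.1 (Two components versus exponentially many).** Fix rational constants $\eta\in(0,1/2]$ and $\alpha\in(0,1/5)$. There is a polynomial-time map from instances of Independent Set to $\eta$-nearly Gaussian potentials on $\mathbb R^d$ such that, for all sufficiently large $n$:

1. For a yes-instance, $\mathtt{Gain}_2\ge d^{-\alpha}$. Also, $\mathtt{Gain}^{\rm eq}_K\ge d^{-\alpha}$ for every $K\ge d^\alpha$.
2. For a no-instance, $\mathtt{Gain}_K\le d^{-2\alpha}$ for every $K\le\exp(d^{1-5\alpha})$.

**Corollary 4.2 (Overparameterization does not restore tractability).** Fix $\eta$ and $\alpha$ as above. Suppose a randomized polynomial-time algorithm, given an $\eta$-nearly Gaussian potential, lists the parameters of a Gaussian mixture $\hat q$ of any width such that, with probability at least $2/3$,
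$$\mathrm{KL}(\hat q\|\nu)\le\mathtt{OPT}_2+\tfrac12d^{-\alpha}.$$
Then $\mathsf{NP}\subseteq\mathsf{BPP}$. The same holds with $\mathtt{OPT}^{\rm eq}_{\lceil d^\alpha\rceil}$ in place of $\mathtt{OPT}_2$.

Appendix A contains the proofs. To see the idea, write $V=|y|^2/2+F$, so that the objective is $\mathrm{KL}(q\|\gamma)+\mathbb E_qF$ up to a constant. Adding a component $\varphi$ with a small weight improves on $\gamma$ whenever $\mathbb E_\varphi F<\mathbb E_\gamma F$. If all components had identity covariance, we could encode a hard nonnegativity problem in the function $a\mapsto\mathbb E_{\mathsf N(a,I)}F$. Trainable covariances defeat this encoding, because narrow components can always exploit a nonconstant $F$.

We restore the encoding by letting $F$ depend only on the radii of $n$ large blocks of coordinates. A Gaussian can shift these radii cheaply. To reduce their fluctuations, it must pay a KL cost comparable to the block size (Lemma A.1). By (1), a mixture can offset at most $\log K$ of this cost. We discuss three consequences.

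**The width is nearly optimal.** By Proposition 3.2, width $\exp(O(d\log d))$ achieves error $d^{-\alpha}/2$ with no optimization at all. Theorem 4.1 applies up to width $\exp(d^{1-5\alpha})$, where $\alpha$ is arbitrarily small.

**Mixture VI can be harder than exact sampling.** The targets in Theorem 4.1 have $|F|\le1/20$. Rejection sampling from $\gamma$ therefore accepts with probability above $0.9$. Moreover, the good mixture has the form $(1-w)\gamma+w\varphi$, with $\varphi$ centered and diagonal. Hardness thus already holds for diagonal covariances, and for one greedy boosting step from $\gamma$.

**The gap can be amplified.** Comparing $\nu$ with the Gaussian of covariance $L^{-1}I$ centered at its mode gives $0\le\mathtt{Gain}_K\le\frac d2\log\kappa$. For very wide mixtures, this trivial estimate is nearly the best that can be computed.

**Theorem 4.3 (Nearly linear inapproximability).** Fix $\eta$ and $\alpha$ as above. Given an $\eta$-nearly Gaussian potential on $\mathbb R^d$ and a width $K$ written in binary, it is NP-hard to approximate $\mathtt{Gain}_K$ within additive error $d^{1-\alpha}$.

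The proof is in Appendix A.3.

## 5 Landscape Barrier: Spurious Local Minima Persist at Every Width

Section 4 concerns growing dimension. It leaves open whether the landscape becomes benign when the target is fixed and $K\to\infty$. We now show that it need not, already in the plane.

**Assumption 5.1.** We have $V(x,z)=V_1(x)+V_2(z)$ on $\mathbb R\times\mathbb R^{d-1}$, with both terms well-conditioned, so that $\nu=\nu_1\otimes\nu_2$. The function $V_2$ is even. There is a Gaussian $g=\mathsf N(0,\Sigma_0)$ such that
$$\mathbb E_g\nabla^2V_2=\Sigma_0^{-1},\qquad \mathbb E_g\big[(A:\nabla^2)^2V_2\big]\ge0\quad\text{for every symmetric }A .$$

The equality is the stationarity condition of Gaussian VI for $\nu_2$. The inequality is a sign condition on the averaged fourth derivative.

**Theorem 5.2 (All components can be trapped in one coordinate).** Let Assumption 5.1 hold.

(a) Suppose $\nu_1$ is not a finite Gaussian mixture. For every $K\ge1$, the objective $\mathrm{KL}(\cdot\|\nu_1)$ has a minimizer in $\mathcal M_K$, and each minimizer $q_1$ has $K$ distinct components. The mixture $q_1\otimes g$ is a local minimizer of $\mathrm{KL}(\cdot\|\nu)$ over all weights, means and full covariances. It has an open neighborhood from which no continuous path of nonincreasing objective reaches a value below $\mathrm{KL}(g\|\nu_2)$.

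(b) For every $\varrho>0$, there is a smooth function $H$, bounded by $\varrho$ together with all its derivatives, with the following property. After replacing $V_1$ by $V_1+H$, the conclusions of (a) hold for every $K$, both for trained weights and for equal weights. In addition, the Hessian at $q_1\otimes g$ is positive definite.

**Corollary 5.3 (An explicit target).** For every $\eta\in(0,1/2]$, there are $\eta_1,c>0$ such that the following holds for all $d\ge2$. The potential
$$V(y)=\frac{|y|^2}2+\eta_1\cos y_1+\eta\sum_{j=2}^d\cos y_j$$
is $\eta$-nearly Gaussian. For every $K\ge2$, it has a local minimizer $q\in\mathcal M_K$ with $K$ distinct components and
$$\mathrm{KL}(q\|\nu)\ge\max\{c(d-1),\ \mathtt{OPT}_2+c\}.$$
After one arbitrarily small perturbation of $V$, independent of $K$, such local minimizers exist with positive definite Hessian, both for trained and for equal weights.

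Appendix B contains the proofs. The Hessian of the objective is the sum of a Gram matrix and a term linear in $\log(q/\nu)$. In directions that involve $z$, the second term is nonnegative by Assumption 5.1. The Gram matrix is positive definite because the components differ in the $x$ coordinate.

**The trap is not caused by unused components.** Every component has positive weight and no two coincide. Indeed, their distinctness is what makes the configuration stable. As $K$ grows, the error in the first coordinate tends to zero while the other coordinates stay unchanged. In contrast, $\mathtt{OPT}_K\to0$ by Proposition 3.2.

**Changing the geometry does not remove the trap.** Theorem 5.2 applies to every continuous descent path. This includes Euclidean, natural-gradient and Wasserstein gradient flows. For each fixed $K$, the minima in (b) also survive sufficiently small bounded perturbations of $V$, by the implicit function theorem. These perturbations may break the product structure and the symmetry.

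## 6 Conclusions and Limitations

Strong log-concavity makes Gaussian VI tractable and free of spurious minima. We have shown that both properties fail for Gaussian mixtures, even for nearly Gaussian targets and with extensive overparameterization.

These are worst-case results. Corollary 4.2 excludes running times polynomial in $d$ and $1/\epsilon$, but leaves open a polynomial-time algorithm for each constant accuracy. Its equal-weight version compares against $d^\alpha$ components rather than two. The basins in Theorem 5.2 may shrink with $K$, and we do not claim that a random initialization is likely to enter them.

## A Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.3

### A.1 Proof of Theorem 4.1

The proof has four steps.

- **Step 1.** Encode the graph in the sign of a Gaussian average on $\mathbb R^n$.
- **Step 2.** Lift the encoding to $\mathbb R^d$, where arbitrary Gaussians act as shifts.
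- **Step 3.** Bound the gain from above for a no-instance.
- **Step 4.** Bound the gain from below for a yes-instance, and choose the parameters.

#### Step 1. Encoding the graph

Let $\mathrm{Adj}$ be the adjacency matrix, and set
$$Q=(r-1)(I+\mathrm{Adj})-\mathbf 1\mathbf 1^\top,\qquad \lambda=\frac\eta{10}\le\frac1{20},\qquad\delta=\frac{\lambda}{20n^3},\qquad\beta=\frac{\delta}{9n}.$$
Note that $|Q_{ij}|\le n$. Define
$$h_1(u)=1-e^{1/2}\cos u,\qquad h_2(u)=\tfrac32-2e^{1/2}\cos u+\tfrac12e^2\cos2u,$$
$$f(u)=\delta\Big[\sum_{i\ne j}Q_{ij}h_1(u_i)h_1(u_j)+\sum_iQ_{ii}h_2(u_i)\Big],\qquad u\in\mathbb R^n .$$
We have $|h_1|\le2.65$ and $|h_1'|,|h_1''|\le1.65$. Similarly, $|h_2|\le8.5$, $|h_2'|\le10.7$ and $|h_2''|\le18.1$. Hence $|f|\le9\delta n^3$ and $|\partial_if|\le11\delta n^2$, and each row of $\nabla^2f$ has absolute sum at most $19\delta n^2$. In particular,
$$|f|\le\lambda,\qquad|\nabla f|\le\lambda,\qquad\|\nabla^2f\|\le\lambda. \tag{2}$$

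Let $G\sim\mathsf N(0,I_n)$ and $\psi(a)=\mathbb Ef(a+G)$. Since $\mathbb E\cos(\omega(a_i+G_i))=e^{-\omega^2/2}\cos(\omega a_i)$, we have
$$\mathbb Eh_1(a_i+G_i)=1-\cos a_i,\qquad\mathbb Eh_2(a_i+G_i)=(1-\cos a_i)^2 .$$
Therefore
$$\psi(a)=\delta\,x^\top Qx,\qquad\text{where }x_i=1-\cos a_i\ge0 .$$
The function $\psi$ inherits the bounds (2), and satisfies $\psi(0)=0$ and $\nabla\psi(0)=0$.

The Motzkin–Straus theorem states that the minimum of $x^\top(I+\mathrm{Adj})x$ over the probability simplex is the reciprocal of the independence number. For a no-instance, that number is at most $r-1$, so
$$\psi\ge0\quad\text{on }\mathbb R^n. \tag{3}$$
For a yes-instance, let $S$ be an independent set of size $r$, and put $a^\star=r^{-1/2}\mathbf 1_S$. Then $\mathbf 1_S^\top Q\mathbf 1_S=-r$ and $1-\cos(r^{-1/2})\ge1/(3r)$. Thus
$$|a^\star|=1,\qquad\psi(a^\star)\le-\frac{\delta}{9r}\le-\beta. \tag{4}$$

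#### Step 2. Lifting to block radii

Let $M\ge50$ and $d=nM$. Split $\mathbb R^d$ into $n$ blocks of $M$ coordinates, with orthogonal projections $P_1,\dots,P_n$. Define $R:\mathbb R^d\to\mathbb R^n$ and the potential by
$$R_i(y)=2\sqrt{M+|P_iy|^2}-2\sqrt{2M},\qquad F=f\circ R,\qquad V(y)=\tfrac12|y|^2+F(y).$$
Differentiation gives
$$\nabla R_i(y)=\frac{2P_iy}{\sqrt{M+|P_iy|^2}},\qquad0\preceq\nabla^2R_i\preceq\frac2{\sqrt M}P_i. \tag{5}$$
The rows of the Jacobian $DR$ are orthogonal and have norm at most $2$. So $R$ is $2$-Lipschitz, and
$$\|\nabla^2F\|=\Big\|DR^\top(\nabla^2f)DR+\sum_i(\partial_if)\nabla^2R_i\Big\|\le4\lambda+\frac{2\lambda}{\sqrt M}\le\eta .$$
Thus $V$ is $\eta$-nearly Gaussian. Up to an additive constant, $\mathrm{KL}(q\|\nu)$ equals
$$J(q)=\mathrm{KL}(q\|\gamma)+\mathbb E_qF .$$

The following lemma is the core of the reduction. We prove it in Appendix A.4.

**Lemma A.1 (Gaussians act as shifts).** Let $\varphi=\mathsf N(m,\Sigma)$ be a Gaussian on $\mathbb R^d$, and let $D=\mathrm{KL}(\varphi\|\gamma)$. There is a random vector $A\in\mathbb R^n$ such that
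$$\mathbb E|A|^2\le12D,\qquad\big|\mathbb E_\varphi F-\mathbb E\psi(A)\big|\le\frac{\lambda(11\sqrt D+5n)}{\sqrt M}.$$
If $\Sigma\preceq4I$, one can take the deterministic vector $A=\mathbb E[R(m+\Sigma^{1/2}Z)-R(Z)]$, where $Z\sim\gamma$.

Write $\epsilon_M=\lambda n/\sqrt M$. Taking $\varphi=\gamma$ in the lemma gives $|J(\gamma)|\le5\epsilon_M$. For any Gaussian $\varphi$, the bound $\psi(a)\ge-\lambda|a|^2/2$ gives
$$J(\varphi)\ge(1-6\lambda)D-11\lambda\sqrt{D/M}-5\epsilon_M\ge-\frac{121\lambda^2}{2M}-5\epsilon_M\ge-7\epsilon_M .$$
The second inequality uses $1-6\lambda\ge1/2$ and minimizes over $D$. Hence, for every instance,
$$-7\epsilon_M\le\inf_{\mathcal M_1}J\le J(\gamma)\le5\epsilon_M. \tag{6}$$

#### Step 3. No-instances

Let $q=\sum_kw_k\varphi_k\in\mathcal M_K$ and $D_q=\mathrm{KL}(q\|\gamma)$. Apply Lemma A.1 and (3) to each component. Concavity of the square root and (1) then give
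$$\mathbb E_qF\ge-11\lambda\sqrt{\frac{D_q+\log K}{M}}-5\epsilon_M. \tag{7}$$
Moreover, $D_q-11\lambda\sqrt{D_q/M}\ge-121\lambda^2/(4M)\ge-\epsilon_M$. It follows that $J(q)\ge-11\lambda\sqrt{(\log K)/M}-6\epsilon_M$. Together with (6), this yields
$$\mathtt{Gain}_K\le11\lambda\sqrt{\frac{\log K}M}+11\epsilon_M. \tag{8}$$

#### Step 4. Yes-instances and the choice of parameters

Set $\tau_i=a_i^\star/\sqrt{2M}\in[0,0.1]$, so that $M\sum_i\tau_i^2=1/2$. Define
$$\varphi^\star=\mathsf N\Big(0,\sum_i(1+\tau_i)^2P_i\Big).$$
The Gaussian formulas for the two divergences give
$$\mathrm{KL}(\varphi^\star\|\gamma)=\frac M2\sum_i\big(2\tau_i+\tau_i^2-2\log(1+\tau_i)\big)\le M\sum_i\tau_i^2=\frac12,$$
$$1+\chi^2(\varphi^\star\|\gamma)=\prod_i\big(1-(2\tau_i+\tau_i^2)^2\big)^{-M/2}\le\exp\Big(\frac{5M}2\sum_i\tau_i^2\Big)<4 .$$

We next compute the shift $A$ that Lemma A.1 assigns to $\varphi^\star$. Put $W_i=|P_iZ|^2/M$. Taylor's formula and (5) give
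$$A_i=\sqrt2\,a_i^\star\,\mathbb E\frac{W_i}{\sqrt{1+W_i}}+e_i,\qquad0\le e_i\le\tau_i^2\sqrt M=\frac{(a_i^\star)^2}{2\sqrt M}.$$
The map $w\mapsto w/\sqrt{1+w}$ is $1$-Lipschitz on $[0,\infty)$, and $\mathbb E|W_i-1|\le\sqrt{2/M}$. Hence $|A_i-a_i^\star|\le3a_i^\star/\sqrt M$, and so $|A-a^\star|\le3/\sqrt M$. Since $\psi$ is $\lambda$-Lipschitz, Lemma A.1 and (4) imply
$$\mathbb E_{\varphi^\star}F\le-\beta+\frac{\lambda(3+11/\sqrt2+5n)}{\sqrt M}\le-\beta+11\epsilon_M .$$

Let $q_w=(1-w)\gamma+w\varphi^\star$. Then $\mathrm{KL}(q_w\|\gamma)\le\chi^2(q_w\|\gamma)=w^2\chi^2(\varphi^\star\|\gamma)\le3w^2$. For every $w\in[\beta/12,\beta/4]$, we obtain
$$J(q_w)\le3w^2-w\beta+11\epsilon_M\le-\frac{\beta^2}{16}+11\epsilon_M. \tag{9}$$
By (6), $\mathtt{Gain}_2\ge\beta^2/16-18\epsilon_M$. If $K\ge6/\beta$, the interval $[\beta/12,\beta/4]$ contains a multiple of $1/K$. The same lower bound then holds for $\mathtt{Gain}_K^{\rm eq}$.

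Finally, choose $p=\lceil9/\alpha\rceil$ and $M=n^{p-1}$, so that $d=n^p$ and $n\le d^{\alpha/9}$. Since $\beta=\Theta(n^{-4})$ and $\alpha<1/5$,
$$d^{-\alpha}=o(\beta^2),\qquad6/\beta=o(d^\alpha),\qquad\epsilon_M=\lambda n^{3/2}d^{-1/2}=o(d^{-2\alpha}).$$
This proves the first claim. If $\log K\le d^{1-5\alpha}$, then $\sqrt{(\log K)/M}\le\sqrt n\,d^{-5\alpha/2}=o(d^{-2\alpha})$. So (8) proves the second claim. ∎

### A.2 Proof of Corollary 4.2

Run the algorithm on the potential above, with $n$ large, and suppose that it succeeds.

For a yes-instance, (9) gives
$$\mathbb E_{\hat q}F\le J(\hat q)\le-\frac{\beta^2}{16}+11\epsilon_M+\frac12d^{-\alpha}\le-d^{-\alpha}.$$

For a no-instance, $\gamma$ belongs to the comparison class, so
$$\mathrm{KL}(\hat q\|\gamma)\le J(\hat q)+\lambda\le J(\gamma)+\tfrac12d^{-\alpha}+\lambda\le1 .$$
The width of $\hat q$ is bounded by the running time, hence by a polynomial in $d$. So (7) gives $\mathbb E_{\hat q}F\ge-d^{-2\alpha}$.

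Since $|F|\le1$, averaging $F$ over $O(d^{2\alpha})$ samples from $\hat q$ separates the two cases with probability $0.99$. As $F$ is bounded and Lipschitz, polynomially many bits of precision suffice for sampling and evaluation. This decides Independent Set in randomized polynomial time with success probability at least $0.66$. ∎

### A.3 Proof of Theorem 4.3

Take $M=n^{20}$, $t=n^{\lceil30/\alpha\rceil}$ and $K=2^t$. Use the product of $t$ copies of the target from Step 2. Its dimension is $d=tn^{21}$, and its potential is still $\eta$-nearly Gaussian. Let $F_t$ be the sum of the $t$ copies of $F$, and let $J_t(q)=\mathrm{KL}(q\|\gamma)+\mathbb E_qF_t$. Note that $\epsilon_M=\lambda n^{-9}$.

Consider a Gaussian $\varphi$ on $\mathbb R^d$. Its marginals on the $t$ copies are Gaussian. Since $\gamma$ is a product measure, their divergences $D_1,\dots,D_t$ from the standard Gaussian satisfy $\sum_sD_s\le\mathrm{KL}(\varphi\|\gamma)$. Hence (6) gives
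$$-7t\epsilon_M\le\inf_{\mathcal M_1}J_t\le5t\epsilon_M .$$

For a yes-instance, $q_w^{\otimes t}\in\mathcal M_K$. By (9),
$$\mathtt{Gain}_K\ge t\big(\beta^2/16-18\epsilon_M\big)=\Omega(tn^{-8}).$$

For a no-instance, apply Lemma A.1 and (3) to every marginal of every component of $q\in\mathcal M_K$. Cauchy–Schwarz and (1) give
$$J_t(q)\ge D_q-11\lambda\sqrt{\frac{t(D_q+t\log2)}M}-5t\epsilon_M\ge-\frac{121\lambda^2t}{4M}-\frac{11\lambda t}{\sqrt M}-5t\epsilon_M .$$
So $\mathtt{Gain}_K=O(tn^{-9})$.

Finally, $d^{1-\alpha}\le tn^{21}t^{-\alpha}\le tn^{-9}$. An approximation within this error separates the two cases for large $n$. ∎

### A.4 Proof of Lemma A.1

**Removing large variances.** Let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma^{1/2}$. Since $\log s\le s-1$,
$$2D=|m|^2+\sum_j(s_j^2-1-2\log s_j)\ge|m|^2+\sum_j(s_j-1)^2 .$$
Let $T$ have the same eigenvectors as $\Sigma$, with eigenvalues $\min(s_j,2)$. Let $B\sim\mathsf N(m,\Sigma-T^2)$ be independent of $Z\sim\gamma$. Then $Y=B+TZ$ has law $\varphi$.

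Define $c(b)=|b|^2+\|T-I\|_{\rm F}^2$. An eigenvalue $s\le2$ contributes $(s-1)^2$ to $\mathbb Ec(B)$. An eigenvalue $s>2$ contributes $s^2-3\le\frac32(s-1)^2$. Therefore
$$\mathbb Ec(B)\le3D. \tag{10}$$

**Defining the shift.** For fixed $b$, put
$$\Delta(z)=R(b+Tz)-R(z),\qquad a(b)=\mathbb E\Delta(Z),$$
and let $A=a(B)$. This vector is independent of $Z$. If $\Sigma\preceq4I$, then $B=m$ and $A$ has the stated deterministic form. Because $R$ is $2$-Lipschitz,
$$|a(b)|^2\le4\,\mathbb E|b+(T-I)Z|^2=4c(b).$$
So $\mathbb E|A|^2\le12D$ by (10).

**Bounding the fluctuation around the shift.** We have
$$\nabla\Delta_i(z)=T\big[\nabla R_i(b+Tz)-\nabla R_i(z)\big]+(T-I)\nabla R_i(z).$$
By (5) and $\|T\|\le2$,
$$|\nabla\Delta_i(z)|\le\frac4{\sqrt M}\big|P_i(b+(T-I)z)\big|+\frac2{\sqrt M}\big|(T-I)P_iz\big| .$$
The Gaussian Poincaré inequality states that $\mathrm{Var}\,h(Z)\le\mathbb E|\nabla h(Z)|^2$. Applying it to each $\Delta_i$ and summing gives
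$$\mathbb E|\Delta(Z)-a(b)|^2\le\frac{32\,c(b)+8\|T-I\|_{\rm F}^2}M\le\frac{40\,c(b)}M .$$
Averaging over $B$ and using (10), we get
$$\mathbb E|R(Y)-A-R(Z)|\le\sqrt{120D/M}\le11\sqrt{D/M}. \tag{11}$$

**Normal approximation.** Let $U_i=(|P_iZ|^2-M)/\sqrt{2M}$. Then
$$R_i(Z)=2\sqrt{2M}\Big(\sqrt{1+U_i/\sqrt{2M}}-1\Big).$$
Since $|\sqrt{1+u}-1-u/2|\le u^2/2$ for $u\ge-1$, we have $\mathbb E|R_i(Z)-U_i|\le1/\sqrt{2M}$.

We use the mean central limit theorem (Goldstein, 2010): a normalized sum of $M$ independent copies of a centered, unit-variance variable $X$ is within $\mathbb E|X|^3/\sqrt M$ of $\mathsf N(0,1)$ in the $1$-Wasserstein distance. For $X=(Z_1^2-1)/\sqrt2$, we have $\mathbb E|X|^3\le(\mathbb EX^4)^{1/2}=\sqrt{15}$. Thus each $R_i(Z)$ is within $5/\sqrt M$ of $\mathsf N(0,1)$.

The blocks are independent, so $R(Z)$ can be coupled with $G\sim\mathsf N(0,I_n)$, independently of $B$, with $\mathbb E|R(Z)-G|\le5n/\sqrt M$. Since $f$ is $\lambda$-Lipschitz, this and (11) give
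$$\big|\mathbb Ef(R(Y))-\mathbb Ef(A+G)\big|\le\frac{\lambda(11\sqrt D+5n)}{\sqrt M}.$$
The two expectations are $\mathbb E_\varphi F$ and $\mathbb E\psi(A)$. ∎

## B Proofs of Theorem 5.2 and Corollary 5.3

Let $\mathcal F$ denote the objective as a function of the mixture parameters. Locally uniformly in these parameters, $q$ has Gaussian tails, while $\log q$ and all its parameter derivatives grow at most polynomially. So $\mathcal F$ is smooth and may be differentiated under the integral. Along a line in parameter space,
$$\dot{\mathcal F}=\int\dot q\log\frac q\nu,\qquad\ddot{\mathcal F}=\int\frac{\dot q^2}q+\int\ddot q\log\frac q\nu. \tag{12}$$

We also use the following elementary fact.

**Lemma B.1.** Let $p_1,\dots,p_K$ be distinct univariate Gaussian densities. If $\sum_kQ_kp_k\equiv0$ for polynomials $Q_k$, then every $Q_k$ is zero.

*Proof.* Suppose not. Among the indices with $Q_k\ne0$, choose the one with the largest variance, breaking ties by the largest mean. Its term dominates all the others as $x\to+\infty$, a contradiction. ∎

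### B.1 Proof of Theorem 5.2(a)

#### Step 1. The one-dimensional problem

Take a minimizing sequence for $\mathrm{KL}(\cdot\|\nu_1)$ in $\mathcal M_K$, and pass to a subsequence along which the weights converge. By (1), each component with a positive limiting weight has bounded divergence from $\nu_1$. Strong convexity of $V_1$ gives constants $c_0,C_0>0$ such that
$$\mathrm{KL}(\mathsf N(m,v)\|\nu_1)\ge c_0(m^2+v)-\tfrac12\log v-C_0 .$$
The parameters of these components therefore stay in a compact subset of $\mathbb R\times(0,\infty)$. A further subsequence of the mixtures converges weakly to a mixture with at most $K$ components. By lower semicontinuity of KL, this limit is a minimizer.

Suppose a minimizer $q_1$ has fewer than $K$ distinct components. Then $(1-s)q_1+sp\in\mathcal M_K$ for every Gaussian $p$ and every $s\in(0,1)$. The right derivative of the objective at $s=0$ must be nonnegative. The integrand is convex in $s$, so monotone convergence justifies differentiating it, and we get
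$$\int p\log\frac{q_1}{\nu_1}\ge\mathrm{KL}(q_1\|\nu_1)>0 .$$
The last inequality holds because $\nu_1$ is not a finite mixture. Letting $p$ concentrate at an arbitrary point shows that $q_1>\nu_1$ everywhere. This is impossible for two probability densities.

So every minimizer has $K$ distinct components. Now apply the subsequence argument to a sequence of minimizers. No weight can vanish in the limit, since the limit is again a minimizer. Hence the set $\mathcal S$ of minimizing parameters is compact.

#### Step 2. The remaining directions

Write the mean and covariance of the $k$-th component on $\mathbb R^d$ as
$$\begin{pmatrix}m_k\\u_k\end{pmatrix},\qquad\begin{pmatrix}v_k&b_k^\top\\b_k&\Sigma_0+A_k\end{pmatrix}.$$
Let $\theta=(w_k,m_k,v_k)_k$ and $\xi=(u_k,b_k,A_k)_k$. These are all the parameters of the mixture. At $\xi=0$, the mixture is $q_\theta\otimes g$, where $q_\theta=\sum_kw_kp_k$ and $p_k=\mathsf N(m_k,v_k)$. Thus
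$$\mathcal F(\theta,0)=\mathrm{KL}(q_\theta\|\nu_1)+\mathrm{KL}(g\|\nu_2). \tag{13}$$

Fix $\theta$ and move along the line $s\mapsto s\xi$. Taking Fourier transforms shows that the $k$-th component satisfies $\partial_s\varphi_k=\mathcal L_k\varphi_k$, where
$$\mathcal L_k=-u_k\cdot\nabla_z+(b_k\cdot\nabla_z)\partial_x+\tfrac12A_k:\nabla_z^2 .$$
So, at $s=0$,
$$\dot q=\sum_kw_k\mathcal L_k(p_k\otimes g),\qquad\ddot q=\sum_kw_k\mathcal L_k^2(p_k\otimes g).$$

At this point, $\log(q/\nu)$ is a function of $x$ plus
$$U(z)=V_2(z)-\tfrac12z^\top\Sigma_0^{-1}z .$$
Evenness gives $\mathbb E_g\nabla U=0$ and $\mathbb E_g\nabla^3U=0$. Assumption 5.1 gives $\mathbb E_g\nabla^2U=0$.

Now integrate by parts in (12). Every term of $\mathcal L_k$ contains a $z$-derivative, which annihilates the function of $x$. The mixed derivative also annihilates $U$. Therefore
$$\dot{\mathcal F}=\sum_kw_k\,\mathbb E_g\big[(u_k\cdot\nabla+\tfrac12A_k:\nabla^2)U\big]=0,$$
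$$\ddot{\mathcal F}-\int\frac{\dot q^2}q=\sum_kw_k\,\mathbb E_g\big[(u_k\cdot\nabla+\tfrac12A_k:\nabla^2)^2U\big]=\frac14\sum_kw_k\,\mathbb E_g\big[(A_k:\nabla^2)^2V_2\big]\ge0 .$$

Each function $\mathcal L_k(p_k\otimes g)$ is a polynomial times $p_k\otimes g$. By taking Fourier transforms, it vanishes identically only if $(u_k,b_k,A_k)=0$. If the $p_k$ are distinct, Lemma B.1, applied for each fixed $z$, shows that $\dot q\not\equiv0$ whenever $\xi\ne0$. We conclude that
$$\nabla_\xi\mathcal F(\theta,0)=0\ \text{ for all }\theta,\qquad\nabla^2_\xi\mathcal F(\theta,0)\succ0\ \text{ if the }p_k\text{ are distinct}. \tag{14}$$

#### Step 3. Local minimality and trapping

Choose an open set $O\supset\mathcal S$ whose closure is a compact set of parameters with distinct components. By (14) and compactness, there are $c',r_0>0$ such that
$$\mathcal F(\theta,\xi)\ge\mathcal F(\theta,0)+c'|\xi|^2\qquad\text{on }\mathcal N=\overline O\times\{|\xi|\le r_0\}.$$
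By (13), the minimum $\mathcal F^\star$ over $\mathcal N$ is attained exactly on $\mathcal S\times\{0\}$, and $\mathcal F^\star\ge\mathrm{KL}(g\|\nu_2)$. These points are interior to $\mathcal N$, so they are local minimizers.

On the compact boundary of $\mathcal N$, we have $\mathcal F\ge\mathcal F^\star+c''$ for some $c''>0$. A continuous path of nonincreasing objective that starts in the open set $\operatorname{int}\mathcal N\cap\{\mathcal F<\mathcal F^\star+c''\}$ cannot reach this boundary. Its objective therefore stays at least $\mathcal F^\star$. ∎

### B.2 Proof of Theorem 5.2(b)

We may assume that $\varrho$ is smaller than the strong convexity constant of $V_1$. Let $e_1,e_2,\dots$ enumerate the functions $\cos\omega x$ and $\sin\omega x$ with $\omega\in\mathbb Q\cap(0,1]$. Define
$$H=\varrho\sum_{j\ge1}2^{-j}\zeta_je_j,\qquad\zeta_j\text{ independent and uniform on }[-1,1].$$
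This function and all its derivatives are bounded by $\varrho$. We show that almost every $H$ works. From now on, $\nu_1\propto e^{-V_1-H}$.

**Lemma B.2 (Transversality).** Consider univariate mixtures with a given number of distinct components, whose weights are either trained or fixed at given positive values. Let $\Theta\subset\mathbb R^N$ be the open parameter set. Almost surely, every critical point $\theta\in\Theta$ of $\mathrm{KL}(q_\theta\|\nu_1)$ satisfies:

1. The Hessian at $\theta$ is invertible.
2. For every component $p_k$, we have $\int(\partial_m^3p_k)\log(q_\theta/\nu_1)\ne0$.

*Proof.* Let $s_1,\dots,s_{N'}$ be either the $N$ partial derivatives of $q_\theta$, or these together with $\partial_m^3p_k$ for one fixed $k$. Each has integral zero. The derivatives $\partial_mp_k$, $\partial_vp_k$ and $\partial_m^3p_k$ are $p_k$ times polynomials of degrees $1$, $2$ and $3$. The weight derivatives, if present, are differences of components. By Lemma B.1, the functions $s_a$ are linearly independent for every $\theta\in\Theta$. Define the smooth map $\Phi:\Theta\to\mathbb R^{N'}$ by
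$$\Phi_a(\theta)=\int s_a\log\frac{q_\theta}{\nu_1}=\int s_a\,(\log q_\theta+V_1+H).$$

For each $\theta$, the vectors $(\int s_ae_j)_{a\le N'}$, $j\ge1$, span $\mathbb R^{N'}$. Otherwise, a nonzero combination of the $s_a$ would have a Fourier transform vanishing on $\mathbb Q\cap(0,1]$. This is impossible, since that transform is entire.

We can therefore cover $\Theta$ by countably many open sets, on each of which a fixed set $\mathcal J$ of $N'$ indices gives a basis. On one such set, condition on $(\zeta_j)_{j\notin\mathcal J}$. Then
$$\Phi(\theta)=C(\theta)\big(\zeta_{\mathcal J}-\Psi(\theta)\big),$$
where $C(\theta)$ is invertible, and $C$ and $\Psi$ are smooth and do not depend on $\zeta_{\mathcal J}$. At a zero of $\Phi$, we have $\Psi(\theta)=\zeta_{\mathcal J}$ and $D\Phi=-C\,D\Psi$. By Sard's theorem, the critical values of $\Psi$ have measure zero. Hence, almost surely, $D\Phi$ is surjective at every zero of $\Phi$.

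For $N'=N$, this is the first claim. For $N'=N+1$, surjectivity is impossible, so $\Phi$ has no zeros. This is the second claim. ∎

Fix $H$ for which Lemma B.2 holds for every number of components, both with trained weights and with every rational vector of fixed weights. There are only countably many such conditions.

The existence argument in Step 1 of Appendix B.1 applies to both trained and equal weights. We claim that no minimizer $q_1$ has two equal components. Suppose components $1$ and $2$ both equal $\mathsf N(m_0,v_0)$. With $q_1$ held fixed, define
$$\Lambda(m,v)=\mathbb E_{\mathsf N(m,v)}\log(q_1/\nu_1).$$
This function satisfies the heat equation $\partial_m^2\Lambda=2\partial_v\Lambda$. Stationarity gives $\partial_v\Lambda(m_0,v_0)=0$, and hence $\partial_m^2\Lambda(m_0,v_0)=0$.

For any $h\in\mathbb R^2$, move the parameters $(m,v)$ of these two components with velocities $h/w_1$ and $-h/w_2$. Then $\dot q=0$, so (12) gives
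$$0\le\ddot{\mathcal F}=(w_1^{-1}+w_2^{-1})\,h^\top\nabla^2\Lambda(m_0,v_0)\,h .$$
A positive semidefinite matrix with a zero diagonal entry vanishes on that row. Thus $\partial_m^3\Lambda=2\partial_m\partial_v\Lambda=0$ at $(m_0,v_0)$.

Now merge equal components. The result is a minimizer, hence a critical point, in a smaller family with distinct components. Its weights are either trained or fixed and rational. This contradicts the second claim of Lemma B.2.

So all minimizers have $K$ distinct components. As before, they form a compact set, and Steps 2 and 3 of Appendix B.1 apply unchanged. By (14), the Hessian at $q_1\otimes g$ is block diagonal in $(\theta,\xi)$, and its $\xi$-block is positive definite. Its $\theta$-block is positive semidefinite by minimality and invertible by Lemma B.2. Hence the Hessian is positive definite. ∎

### B.3 Proof of Corollary 5.3

For $s\in(0,1/2]$, let $\rho_s(x)\propto\exp(-x^2/2-s\cos x)$. A finite Gaussian mixture extends to an entire function bounded by $\exp(C(1+|x|^2))$. The extension of $\rho_s$ grows doubly exponentially along the line $\pi+i\mathbb R$. So $\rho_s$ is not a finite Gaussian mixture.

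By the intermediate value theorem, some $v>0$ solves $v(1-\eta e^{-v/2})=1$. Let $g=\mathsf N(0,vI_{d-1})$ and $V_2(z)=|z|^2/2+\eta\sum_j\cos z_j$. Then
$$\mathbb E_g\nabla^2V_2=v^{-1}I,\qquad\mathbb E_g\big[(A:\nabla^2)^2V_2\big]=\eta e^{-v/2}\sum_jA_{jj}^2\ge0 .$$
So Assumption 5.1 holds.

Let $c_1=\mathrm{KL}(\mathsf N(0,v)\|\rho_\eta)$, and let $c_2$ be the optimal two-component error for $\rho_\eta$. By Step 1 of Appendix B.1, a single Gaussian is not optimal in $\mathcal M_2$, so $c_2<c_1$. Set
$$c=(c_1-c_2)/2,\qquad\eta_1=\min\{\eta/2,\ c/4\}.$$
Take $V_1(x)=x^2/2+\eta_1\cos x$, or its perturbation from Theorem 5.2(b) with any $\varrho\le\eta_1$. In both cases $V$ is $\eta$-nearly Gaussian, and
$$\mathrm{KL}(\mathsf N(0,1)\|\nu_1)\le2\sup_x|V_1(x)-x^2/2|\le c .$$

By (13), the local minimizers from Theorem 5.2 have error at least $(d-1)c_1\ge c(d-1)$. For comparison, use $\mathsf N(0,1)$ in the first coordinate, the best two-component mixture in the second, and $\mathsf N(0,v)$ in the others. This product has two components, so
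$$\mathtt{OPT}_2\le c+c_2+(d-2)c_1=(d-1)c_1-c .$$
Both bounds in the corollary follow. ∎

## C Proof of Proposition 3.2

Rescale so that $\ell=1$ and $L=\kappa$. Let $\sigma^2=\epsilon/(\kappa d)\le1$, and let $\phi$ be the density of $\mathsf N(0,\sigma^2I)$. Draw $X_1,\dots,X_K$ independently from $\nu$, and set
$$q=\frac1K\sum_k\phi(\cdot-X_k),\qquad\bar q=\mathbb Eq=\nu*\phi .$$
Then $\mathbb E\,\mathrm{KL}(q\|\nu)=\mathrm{KL}(\bar q\|\nu)+\mathbb E\,\mathrm{KL}(q\|\bar q)$. We bound each term by $\epsilon/2$.

Let $Y=X_1+\sigma Z$, where $Z\sim\gamma$ is independent of the $X_k$. Convolution does not decrease differential entropy, so
$$\mathrm{KL}(\bar q\|\nu)\le\mathbb EV(Y)-\mathbb EV(X_1)\le\kappa\sigma^2d/2=\epsilon/2 .$$

By symmetry, $\mathbb E\,\mathrm{KL}(q\|\bar q)=\mathbb E\log(q(Y)/\bar q(Y))$. Apply Jensen's inequality over $X_2,\dots,X_K$, and then use $\log(1+u)\le\sqrt u$. This gives
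$$\mathbb E\,\mathrm{KL}(q\|\bar q)\le\mathbb E\log\Big(1+\frac{\phi(Y-X_1)}{K\bar q(Y)}\Big)\le\frac{(2\pi\sigma^2)^{-d/4}}{\sqrt K}\int\sqrt{\bar q}.$$

A $1$-strongly log-concave law is sub-Gaussian with variance proxy $1$ (Bakry et al., 2014). So $Y-\mathbb EY$ has variance proxy at most $2$, which implies $\mathbb E\exp(|Y-\mathbb EY|^2/8)\le2^{d/2}$. By Cauchy–Schwarz,
$$\int\sqrt{\bar q}\le\big(2^{d/2}(8\pi)^{d/2}\big)^{1/2}=(16\pi)^{d/4}.$$
Hence $\mathbb E\,\mathrm{KL}(q\|\bar q)\le K^{-1/2}(8/\sigma^2)^{d/4}\le\epsilon/2$. Some realization of $q$ therefore has $\mathrm{KL}(q\|\nu)\le\epsilon$. ∎
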